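\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Z}{\mathcal{Z}}

\title{Control functions with unrestricted fixed effects in panel data: A bracketing estimator and the exact number of periods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a triangular panel data model in which an individual effect of any dimension enters both the structural equation and the reduced form nonseparably. Every individual has their own dose-response function and their own response to the instrument, and a short panel does not reveal the control variable. We show that a positively weighted average of the marginal effects at a given level of the endogenous regressor is nevertheless identified, in closed form and without a completeness condition. The argument brackets the regressor between its values in two other periods. Four periods are necessary and sufficient when the instrument is monotone and may depend on the individual effect, and three when it is also randomly assigned. Without monotonicity the exact numbers are six, for exchangeable shocks, and four. Identification then holds even if the population first stage is zero. In each of the four cases, one period fewer cannot distinguish a positive effect for everyone from a negative effect for everyone. The unweighted effect is not identified by any number of periods, and we find the exact geometric rate at which its worst-case bounds shrink. We also give an asymptotically normal instrumental variables estimator.
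\end{abstract}

\section{Introduction}

Triangular panel data models combine two remedies for confounding: individual effects absorb the permanent confounders, and an instrument deals with the transitory ones. \citet{Avila} studies such a model with a linear structural equation, a nonlinear reduced form common to all individuals, and additive individual effects. Remark 1 of that paper identifies an obstacle to going further. Removing the individual effects leaves only differences of the reduced-form errors, whereas a nonlinear control function needs their levels. With a linear structural equation one can fall back on instrumental variables. The obstacle matters when we ask how the effect varies with the level of the regressor, which is the main use of nonparametric control functions.

Consider that paper's example of air pollution, school outcomes and wind direction. A regulator choosing a pollution limit needs the effect of exposure near that limit. A given change in the wind raises exposure sharply for some households, slightly for others, and lowers it for those on the other side of the source. The reduced form is then specific to the household. In a cross section, heterogeneity of this kind generally rules out a control function \citep{Kasy}. In a very long panel one could construct a control variable for each household separately. We ask whether a fixed number of periods is enough, and how many are needed.

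The model is, for $i=1,\dots,N$ and $t=1,\dots,T$,
\begin{align}
y_{it}&=m(x_{it},A_i,\varepsilon_{it}),\label{eq:y}\\
x_{it}&=g(z_{it},A_i,u_{it}).\label{eq:x}
\end{align}
Both functions are unknown. The individual effect $A_i$ and the shock $\varepsilon_{it}$ have any dimension, and $g$ is increasing in the scalar shock $u_{it}$. The two shocks may depend on each other in an unknown way, and the instrument may depend on $A_i$. This is the model of \citet{IN}, holding separately for each individual.

Our approach does not recover $u_{it}$. Take an individual who faces the same instrument value in three periods, and consider the event that the second value of the regressor lies between the first and the third. A small change in the second-period instrument has a causal effect on the outcome. It also changes which shocks satisfy the event. This selection occurs only at ties, where the regressor takes the same value in two periods. At a tie the two periods have the same $u$, and hence the same response to the instrument. Changing the instrument in the first and third periods therefore measures the selection exactly. We call the resulting formula the bracketing identity.

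The paper makes three contributions. First, it determines the smallest number of periods that identifies a positively weighted average of marginal effects at a given level of the regressor (Theorem \ref{T:main}). The number is 3, 4, 4 or 6, according to whether the instrument is randomly assigned and whether it is monotone. If the dose-response function is common to all individuals, its derivative is identified. Second, it shows how closely $T$ periods determine the unweighted effect (Theorem \ref{T:bounds}). Third, it turns the identity into an estimator (Theorem \ref{T:est}).

Section \ref{S:lit} discusses earlier work, and Section \ref{S:setup} states the model. Section \ref{S:id} contains the identification results. Sections \ref{S:est} and \ref{S:asy} give the estimator and its large sample properties. Section \ref{S:comp} compares the model with one that has a common reduced form, and Section \ref{S:concl} concludes. The longer proofs are in the Appendix.

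\section{Other related literature}\label{S:lit}

Cross-sectional control function methods identify effects at a given level of the regressor when the reduced form has a scalar unobservable \citep{NPV,Chesher,IN}. With more unobservables, instrumental variables identify an average taken over all levels \citep{AGI}. \citet{Kasy} and \citet{HHM} show how much is lost in that case. Here the reduced-form unobservable $(A_i,u_{it})$ may be infinite-dimensional.

Panel control function methods use correlated random effects \citep{PW}, long panels \citep{FVV}, or control variables that are identified functions of the data \citep{Laage}. \citet{FF} treat a separable outcome equation as an ill-posed inverse problem. \citet{dC} identify an instrument-weighted average of slopes by difference-in-differences, without isolating the effect at a chosen level of the regressor.

The closest results are those of \citet{HW} and \citet{CFHHN}, which rely on time homogeneity as in \citet{CFHN}. They identify average derivatives from two periods for stayers, that is, individuals whose regressor does not change. In their main results the regressor is exogenous given the individual effect, although the working paper version of the former also discusses transitory endogeneity. We borrow their device of differencing near stayers. The bracketing identity and the exact numbers of periods are, to our knowledge, new.

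Two other ingredients have precedents. \citet{dPT} multiply observations from different periods to obtain polynomial co-moments of effects and responsiveness for a binary treatment. \citet{DDL} use Chebyshev approximation to bound average effects in fixed effects logit models.

\section{The Setup}\label{S:setup}

We drop the index $i$ where possible and write $z=(z_1,\dots,z_T)$ and $u=(u_1,\dots,u_T)$. The vector of ones is $\iota$. Subscripts $x$, $z$ and $u$ on a function denote partial derivatives.

\begin{assumption}\label{A:data}
The data are $N$ independent copies of $O=(y_t,x_t,z_t)_{t=1}^T$, with $T\ge2$, scalar entries and integrable $y_t$. The vector $z$ takes values in $\Z^T$, where $\Z$ is a bounded open interval, and gives positive probability to every nonempty open subset. The effect $A$ takes values in a Polish space, and its conditional law $\nu(\cdot\mid z)$ is weakly continuous in $z$.
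\end{assumption}

Apart from continuity, the dependence between the instrument and the individual effect is unrestricted. Time-invariant covariates can be included in $A$.

\begin{assumption}\label{A:model}
Equations \eqref{eq:y} and \eqref{eq:x} hold, and $(u_t,\varepsilon_t)_{t=1}^T$ is independent of $z$ given $A$. The functions $g$, $g_z$ and $g_u$ are jointly continuous, $g_z$ is bounded, and $g_u$ is bounded below by a positive constant.
\end{assumption}

Let $U(x,\zeta,a)$ solve $g(\zeta,a,U)=x$. The response to the instrument of an individual with effect $a$, at regressor level $x$ and instrument value $\zeta$, is $b(x,\zeta,a)=g_z(\zeta,a,U(x,\zeta,a))$. Implicit differentiation gives
\begin{equation}\label{eq:Uz}
U_z=-b\,U_x .
\end{equation}

\begin{assumption}\label{A:reg}
Given $A=a$, the vector $u$ has a density $p(u\mid a)$. The function
\[
M(x,u,a)=\E[m(x,a,\varepsilon_2)\mid u,A=a]
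\]
is differentiable in $x$, and $p$, $M$ and $M_x$ are jointly continuous. For each bounded interval there is a bounded integrable function $\bar p$ on $\R$ such that
\[
(1+|M|+|M_x|)\,p(u\mid a)\le\prod_{t=1}^T\bar p(u_t)
\]
for all $x$ in that interval and all $u$ and $a$.
\end{assumption}

The dependence of $M$ on $u$ is the control function. It may be nonlinear, specific to the individual, and interact with $x$. Only the conditional mean has to be smooth, so the outcome may be discrete.

The following conditions are imposed only where stated.
\begin{itemize}
\item[(R)] \emph{Random assignment:} $z$ is independent of $A$.
\item[(M)] \emph{Monotonicity:} $g_z\ge0$.
\item[(S)] \emph{Stationarity:} given any value of $A$, $(u_t,\varepsilon_t)_{t=1}^3$ and $(u_t,\varepsilon_t)_{t=2}^4$ have the same law.
\item[(X)] \emph{Exchangeability:} given any value of $A$, the law of $(u_t,\varepsilon_t)_{t=1}^T$ is invariant to permutations of the periods.
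\end{itemize}
Shocks that are i.i.d.\ given $A$ satisfy (X), which implies (S) when $T\ge4$. Condition (S) allows general serial dependence.

\subsection{Relationship with potential outcomes}

The potential outcomes and treatments are $y_t(x)=m(x,A,\varepsilon_t)$ and $x_t(\zeta)=g(\zeta,A,u_t)$. The model imposes exclusion, no carryover, and rank invariance across the periods of one individual: the curves $x_s(\cdot)$ and $x_t(\cdot)$ do not cross. The curves of different individuals may cross freely, which the cross-sectional control function model forbids.

\subsection{Estimand}

The marginal effect and the first-stage responses are
\[
\tau=M_x(x_2,u,A),\qquad b_t=b(x_t,z_t,A).
\]
Thus $\tau$ is the slope of the mean potential outcome at the realized regressor, holding $A$ and $u$ fixed.

Fix a level $x_0$ and an instrument value $z_0\in\Z$. Write $\E_0$ for the expectation given $z=z_0\iota$. Under (R) this conditioning does not select individuals. For $2\le n\le T$, write $\E_n^*$ for the expectation given $z=z_0\iota$ and $x_1=\dots=x_n=x_0$. Precisely,
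\begin{equation}\label{eq:star}
f_n\,\E_n^*[V]=\iint V(a,u)\,U_x(x_0,z_0,a)^n\,p(u\mid a)\,du_{n+1}\cdots du_T\,\nu(da\mid z_0\iota),
\end{equation}
where $u_1=\dots=u_n=U(x_0,z_0,a)$ and $f_n$ is the right-hand side for $V=1$. Under $\E_n^*$ the responses $b_1,\dots,b_n$ coincide, and we call their common value $b$.

\begin{assumption}\label{A:rel}
The set of $a$ with $b(x_0,z_0,a)\ne0$ and $p(U(x_0,z_0,a)\iota\mid a)>0$ has positive probability under $\nu(\cdot\mid z_0\iota)$.
\end{assumption}

This relevance condition says that some stayers at $x_0$ respond to the instrument. By continuity of $p$, it implies $f_n>0$ and $\E_n^*[b^2]>0$ for every $n$.

We say that \emph{the effect at $x_0$ is identified} in a class of models if some functional of the law of $O$ equals, in every model of the class,
\[
\E_n^*[w\tau]\quad\text{for some $n$ and some weight $w\ge0$ with }\E_n^*[w]=1 .
\]
This is a local average treatment effect at one level of the treatment.

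\section{Identification}\label{S:id}

\begin{theorem}[Exact number of periods]\label{T:main}
In the class of models satisfying Assumptions \ref{A:data}--\ref{A:rel} and (X), the effect at $x_0$ is identified if and only if $T$ is at least the number in the table.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & with (R) & without (R) & identified effect\\
\midrule
with (M) & $3$ & $4$ & $\E_3^*[b\,\tau]\,/\,\E_3^*[b]$\\[3pt]
without (M) & $4$ & $6$ & $\E_4^*[b^2\tau]\,/\,\E_4^*[b^2]$\\
\bottomrule
\end{tabular}
\end{center}
For sufficiency, (X) can be dropped when (R) holds, and weakened to (S) when (M) holds. Necessity holds even if the shocks are known to be i.i.d.
\end{theorem}

Propositions \ref{P:first} and \ref{P:second} below give sufficiency, and Proposition \ref{P:lower} gives necessity.

\begin{corollary}[Common dose-response function]\label{C:sep}
Suppose also that $y_t=m_o(x_t)+e(A,\varepsilon_t)$. With the number of periods in the table, $m_o'(x_0)$ is identified. Hence $m_o$ is identified up to a constant on any interval where Assumption \ref{A:rel} holds at every point.
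\end{corollary}

\begin{proof}
Here $\tau=m_o'(x_2)$, so both ratios in the table equal $m_o'(x_0)$.
\end{proof}

\subsection{The bracketing identity}

Let $I$ be a bounded open interval. For $j=1,2,3$ define
\[
W_j(x_1,x_2,x_3)=\one\{x_1<x_2<x_3\}\prod_{t\in\{1,2,3\}\setminus\{j\}}\one\{x_t\in I\}.
\]
We write $W_j$ when the arguments are the first three periods. Note that $W_2=1$ exactly when the three values are increasing and all lie in $I$. Also, $x_2\in I$ whenever some $W_j=1$.

Let $c(x)=\int_{-\infty}^x\one\{s\in I\}\,ds$. Let $V$ be a product, over some of the periods $t\ge4$, of factors $c(x_t)$ or $\one\{x_t\in I\}$. The leading case is the empty product $V=1$. Write $\E_{\zeta,a}$ for the expectation given $z=\zeta$ and $A=a$, and put
\[
\Phi_j(\zeta,a)=\E_{\zeta,a}[y_2W_jV].
\]

\begin{lemma}[Bracketing identity]\label{L:bracket}
Under Assumptions \ref{A:data}--\ref{A:reg}, $\Phi_j$ and $\partial\Phi_j/\partial\zeta_j$ exist and are bounded and jointly continuous. If the functions $b(\cdot,\zeta_t,a)$, $t=1,2,3$, coincide, in particular if $\zeta_1=\zeta_2=\zeta_3$, then
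\begin{equation}\label{eq:bracket}
\sum_{j=1}^3\frac{\partial\Phi_j}{\partial\zeta_j}(\zeta,a)=\E_{\zeta,a}[\tau\,b_2\,W_2V].
\end{equation}
\end{lemma}

The proof is in Appendix \ref{App:bracket}. The identity is exact for every interval. Its left-hand side is linear in the individual's distribution, so it survives averaging over $A$. It also holds with $x_2$ in place of $y_2$ and $1$ in place of $\tau$.

Let $r$ stand for either $y$ or $x$. Under (R), with $T\ge3$, define
\begin{equation}\label{eq:GR}
\Gamma_I(r)=\sum_{j=1}^3\frac{\partial}{\partial z_j}\E[r_2W_j\mid z]\Big|_{z=z_0\iota}.
\end{equation}
Without (R), changing $z$ also changes the law of $A$. We remove this change by differencing two overlapping windows of three periods:
\[
R_j(r)=r_3\,W_j(x_2,x_3,x_4)-r_2\,W_j(x_1,x_2,x_3).
\]
Let $e_j\in\R^T$ have ones in positions $j+1,\dots,4$ and zeros elsewhere. Under (S), with $T\ge4$, define
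\begin{equation}\label{eq:GS}
\Gamma_I(r)=\sum_{j=1}^3\lim_{d\to0}\frac1d\,\E[R_j(r)\mid z=z_0\iota+de_j].
\end{equation}

\begin{proposition}[Effects on an interval and at a point]\label{P:first}
Let Assumptions \ref{A:data}--\ref{A:reg} hold. In both cases \eqref{eq:GR} and \eqref{eq:GS},
\[
\Gamma_I(y)=\E_0[\tau\,b_2W_2],\qquad \Gamma_I(x)=\E_0[b_2W_2].
\]
Hence $\theta_I=\E_0[\tau b_2W_2]/\E_0[b_2W_2]$ is identified whenever its denominator is nonzero. Under (M) and Assumption \ref{A:rel}, $\theta_I\to\E_3^*[b\tau]/\E_3^*[b]$ as $I$ shrinks to $x_0$.
\end{proposition}

The proof is in Appendix \ref{App:suff}. Under (M), $\theta_I$ is a positively weighted average of marginal effects at levels inside $I$ only.

\subsection{Weak instruments due to ignored heterogeneity}

Without monotonicity, responses of opposite sign can cancel. Further periods can be used to multiply the weight by the individual's own response.

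\begin{proposition}[Higher powers of the response]\label{P:second}
Let Assumptions \ref{A:data}--\ref{A:rel} hold.
\begin{itemize}
\item[i)] Under (R), $\E_n^*[b^k\tau]$ and $\E_n^*[b^k]$ are identified for $3\le n\le T$ and $1\le k\le n-2$.
\item[ii)] Under (X) with $T\ge6$, $\E_4^*[b^2\tau]$ and $\E_4^*[b^2]$ are identified.
\end{itemize}
\end{proposition}

The proof is in Appendix \ref{App:suff}. As an example, let $A=\pm1$ with equal probability, independently of $z$, and let the shocks be i.i.d.\ with
\[
P(x_t\le x\mid z,A)=F_0(x)-A\,(z_t-z_0)H(x).
\]
Here $F_0$ has a smooth positive density, and $H$ is a small smooth bump with $H(x_0)>0$. Each $x_t$ is independent of $z$. No learner can find a first stage, and the generalized concentration parameter of \citet{Avila}, computed from $\E[x_t-x_{t-1}\mid z]$, is zero. Yet every stayer at $x_0$ responds to the instrument, and four periods identify the effect at $x_0$.

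\subsection{Fewer periods do not identify the sign}

\begin{proposition}[Necessity]\label{P:lower}
Take any cell of the table in Theorem \ref{T:main} and any smaller $T\ge2$. Take any bounded interval $I$ containing $x_0$ and any law of $z$ allowed by Assumption \ref{A:data}. There are two models in that cell with the same law of $O$ such that, whenever $x_2\in I$, $\tau>0$ in the first and $\tau<0$ in the second. Both have i.i.d.\ shocks, a binary outcome and finitely many values of $A$.
\end{proposition}

The proof is in Appendices \ref{App:family} and \ref{App:lower}. Every positively weighted average has opposite signs in the two models, so no other choice of weights can save a period.

\subsection{The unweighted effect}

Fix $0<b_-<b_+$ and $C>0$. Consider the models that satisfy Assumptions \ref{A:data}--\ref{A:rel} and (R), and in which $|\tau|\le C$ and $b\in[b_-,b_+]$ almost surely under $\E_T^*$. Let $\Delta_T$ be the supremum of the difference in $\E_T^*[\tau]$ over pairs of such models with the same law of $O$.

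\begin{theorem}[Width of the bounds]\label{T:bounds}
Let $\varrho=(\sqrt{b_+}-\sqrt{b_-})/(\sqrt{b_+}+\sqrt{b_-})$. For every $T\ge3$,
\[
C\,(1-b_-/b_+)\,\varrho^{T}\le\Delta_T\le4C\varrho^{T-2}.
\]
\end{theorem}

The proof is in Appendix \ref{App:bounds}. The weights in Theorem \ref{T:main} therefore cannot be removed with any finite $T$, but the bounds narrow quickly. For example, $\varrho=1/3$ when responses vary by a factor of four.

\section{Bracketing instrumental variables estimation}\label{S:est}

We estimate $\theta_I$ from $T=4$ periods by the sample version of \eqref{eq:GS}. Choose an integer $k\ge2$ and a bandwidth $h$.

\medskip\noindent\textbf{First step.} Keep the individuals with $\|z_i-z_0\iota\|_\infty\le h$. Consider the least squares fit of a polynomial of degree $k-1$ in $z_i$ on this subsample. Its derivative at $z_0\iota$ along $e_j$ is a weighted sum of the values of the dependent variable. Call the weights $\omega_{ij}$, and set them to zero outside the subsample. They depend only on the instruments.

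\medskip\noindent\textbf{Second step.} With $S_i(r)=\sum_{j=1}^3\omega_{ij}R_{ij}(r)$, compute
\[
\hat\theta_I=\frac{\sum_iS_i(y)}{\sum_iS_i(x)},\qquad
\hat\sigma^2=\frac{\sum_i\{S_i(y)-\hat\theta_IS_i(x)\}^2}{\{\sum_iS_i(x)\}^2}.
\]
This is a just-identified IV estimator with a variance clustered by individual. It estimates neither the reduced form nor the control function.

Smoothing can be avoided when $b(x,\zeta,a)$ does not depend on $\zeta$. This holds if $x_t=G(\gamma(A)z_t+u_t,A)$ with $G$ unknown and increasing in its first argument, which includes the random coefficient reduced form. Suppose that $T=3$, that (R) holds, and that $z$ has a known density $f_z$, as in an experiment. Take a $C^1$ function $\kappa\ge0$ with compact support in $\Z^3$, on which $f_z$ is bounded away from zero. Integration by parts, as in \citet{Stoker}, leads to the instrument and estimator
\[
\Psi_i=-\frac{1}{f_z(z_i)}\sum_{j=1}^3W_{ij}\,\frac{\partial\kappa}{\partial z_j}(z_i),\qquad
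\tilde\theta_I=\frac{\sum_i\Psi_iy_{i2}}{\sum_i\Psi_ix_{i2}}.
\]

\section{Large sample properties}\label{S:asy}

\begin{theorem}[Consistency and asymptotic normality]\label{T:est}
Let Assumptions \ref{A:data}--\ref{A:reg} hold with a bounded outcome.

i) Let $T=4$, let (S) hold, and let $\Gamma_I(x)\ne0$. Suppose that near $z_0\iota$ the density of $z$ is positive and continuous, the functions $\E[R_j(r)\mid z]$ are $C^k$, and the conditional variance matrix of $(R_j(y)-\theta_IR_j(x))_{j\le3}$ has eigenvalues bounded away from zero. If $h\to0$ and $Nh^6\to\infty$, then
\[
\hat\theta_I-\theta_I=O_p\big(h^{k-1}+(Nh^6)^{-1/2}\big).
\]
If also $Nh^{2k+4}\to0$, then $(\hat\theta_I-\theta_I)/\hat\sigma\xrightarrow{d}\mathcal N(0,1)$.

ii) In the setting of the last paragraph of Section \ref{S:est}, $\tilde\theta_I$ is $\sqrt N$-consistent and asymptotically normal for
\[
\frac{\int\kappa(z)\,\E[\tau b_2W_2\mid z]\,dz}{\int\kappa(z)\,\E[b_2W_2\mid z]\,dz},
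\]
provided that the denominator is nonzero.
\end{theorem}

The proof is in Appendix \ref{App:est}. The best bandwidth in part i) gives the rate $N^{-(k-1)/(2k+4)}$. This rate is slow for small $k$, and we do not claim that it is optimal. It does not depend on the dimension of $A$.

\section{Comparison with a common reduced form}\label{S:comp}

The additional periods are needed because individuals respond differently to the instrument. With the reduced form of \citet{Avila}, a direct use of time homogeneity handles a nonlinear control function in two periods.

\begin{proposition}\label{P:two}
Let \eqref{eq:y} hold with $x_t=g_o(z_t)+\alpha_x(A)+u_t$, and let $x_t$ and $y_t$ be integrable. Suppose that $(u_1,\varepsilon_1)$ and $(u_2,\varepsilon_2)$ have the same law given $(A,z)$. Put $d=\E[x_2-x_1\mid z]$. For every bounded measurable $\varphi$,
\[
\E[y_2\varphi(x_2-d)-y_1\varphi(x_1)\mid z]
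=\E\big[\{m(x_1+d,A,\varepsilon_1)-m(x_1,A,\varepsilon_1)\}\varphi(x_1)\mid z\big].
\]
\end{proposition}

\begin{proof}
We have $d=g_o(z_2)-g_o(z_1)$, so $x_2-d=g_o(z_1)+\alpha_x(A)+u_2$. Hence $(x_2-d,A,\varepsilon_2)$ and $(x_1,A,\varepsilon_1)$ have the same law given $z$.
\end{proof}

Here selection into a range of the regressor is undone by shifting the range by $d$, the quantity that the super learner of that paper estimates. In model \eqref{eq:x} the shift is unknown for each individual, and the bracketing periods take its place.

\section{Conclusions}\label{S:concl}

Control function reasoning extends to short panels with unrestricted individual effects in both equations, although the control variable is never recovered. Three periods suffice for a monotone and randomly assigned instrument. Dropping either property raises the requirement to four, and dropping both raises it to six. None of these numbers can be lowered.

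The results need a continuous instrument and a scalar transitory shock in the reduced form. Without random assignment they also need stationary or exchangeable shocks, and they concern individuals whose instrument is constant over time. The lower bounds use heterogeneous effects, so the model of Corollary \ref{C:sep} may need fewer periods. We have not studied the finite sample behavior of the estimators.

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{L:bracket}}\label{App:bracket}

Fix $a$ and suppress it. With $x_t=g(\zeta_t,u_t)$, iterated expectations give
\[
\Phi_j=\int M(x_2,u)\,W_jV\,p(u)\,du .
\]
Define
\[
q(\xi_1,\xi_2,\xi_3)=\int M(\xi_2,u)\,V\,p(u)\prod_{t=1}^TU_x(\xi_t,\zeta_t)\,d\xi_4\cdots d\xi_T,
\]
where $u_t=U(\xi_t,\zeta_t)$ and $V$ is evaluated at $(\xi_4,\dots,\xi_T)$. Let $D=\{(v,w)\in I^2:v<w\}$.

In $\Phi_j$, integrate first over $u_j$ with the other shocks fixed. The function $W_j$ does not contain $\one\{x_j\in I\}$, so the range of $u_j$ is
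\[
(-\infty,U(x_2,\zeta_1)),\qquad (U(x_1,\zeta_2),U(x_3,\zeta_2)),\qquad (U(x_2,\zeta_3),\infty)
\]
for $j=1,2,3$ respectively. The remaining restriction is that the other two regressors form a pair in $D$, which does not involve $\zeta_j$. The integrand $Mp$ depends on $\zeta_j$ only when $j=2$.

Apply Leibniz's rule to the inner integral and use \eqref{eq:Uz}. Since $b$ and $U_x$ are bounded and $x_2\in I$, the derivative is at most a constant times $\prod_{t\ne j}\bar p(u_t)$ in absolute value. We may therefore differentiate under the outer integral. Changing the outer variables from $u_t$ to $\xi_t$ gives
\begin{align*}
\frac{\partial\Phi_1}{\partial\zeta_1}&=-\int_Db(v,\zeta_1)\,q(v,v,w)\,dv\,dw,\\
\frac{\partial\Phi_2}{\partial\zeta_2}&=\E_{\zeta,a}[\tau b_2W_2V]+\int_D\big\{b(v,\zeta_2)\,q(v,v,w)-b(w,\zeta_2)\,q(v,w,w)\big\}\,dv\,dw,\\
\frac{\partial\Phi_3}{\partial\zeta_3}&=\int_Db(w,\zeta_3)\,q(v,w,w)\,dv\,dw .
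\end{align*}
When the three response functions coincide, the integrals over $D$ cancel in the sum. This is \eqref{eq:bracket}.

The bounds above are uniform in $(\zeta,a)$. For continuity, consider the integrals in the $u$ variables. Ties among the outer regressors, and values at the endpoints of $I$, form a null set. Off this set the integrands are continuous in $(\zeta,a)$ at the point considered, so dominated convergence applies. \qed

\subsection{Proofs of Propositions \ref{P:first} and \ref{P:second}}\label{App:suff}

We use two facts.

\emph{(a) Averaging over $A$.} If $\phi(\zeta,a)$ is bounded and jointly continuous, then $\int\phi(\zeta,a)\,\nu(da\mid z)$ is continuous in $(\zeta,z)$. This is because the product of the point mass at $\zeta$ and $\nu(\cdot\mid z)$ is weakly continuous. By Lemma \ref{L:bracket}, the conditional means used below therefore have continuous versions. Since $z$ has full support, the law of $O$ determines these versions everywhere.

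\emph{(b) Shrinking the interval.} Let $3\le n\le T$, and let $K$ be a product of some of $\tau,b_1,\dots,b_n$. As $I$ shrinks to $x_0$,
\begin{equation}\label{eq:shrink}
\frac6{|I|^n}\,\E_0\Big[KW_2\prod_{t=4}^n\one\{x_t\in I\}\Big]\to f_n\,\E_n^*[K].
\end{equation}
To see this, change variables from $u_1,\dots,u_n$ to $x_1,\dots,x_n$ and integrate out $A$ and the other shocks. The resulting integrand is continuous by dominated convergence, and at $x_0\iota$ it equals \eqref{eq:star} with $V=K$. The region of integration has volume $|I|^n/6$. The case $K=1$ shows that $f_n$ is identified.

\begin{proof}[Proof of Proposition \ref{P:first}]
We treat $r=y$; the case $r=x$ is the same. Take $V=1$. Under (R), $\E[y_2W_j\mid z]=\int\Phi_j(z,a)\,\nu(da)$. Differentiate under the integral and apply \eqref{eq:bracket}.

Under (S),
\[
\E[R_j(y)\mid z]=\int\{\Phi_j(z_2,z_3,z_4,a)-\Phi_j(z_1,z_2,z_3,a)\}\,\nu(da\mid z).
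\]
At $z=z_0\iota+de_j$ the two triples differ only in coordinate $j$, where they equal $z_0+d$ and $z_0$. The integrand divided by $d$ is thus an average of $\partial\Phi_j/\partial\zeta_j$ along a segment. It extends to a bounded continuous function of $(d,a)$. By (a), the $j$th limit in \eqref{eq:GS} is
\[
\int\frac{\partial\Phi_j}{\partial\zeta_j}(z_0,z_0,z_0,a)\,\nu(da\mid z_0\iota).
\]
Sum over $j$ and apply \eqref{eq:bracket}. The last claim follows from \eqref{eq:shrink} with $n=3$, since (M) and Assumption \ref{A:rel} give $\E_3^*[b]>0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:second}]
i) Take $V=\prod_{t=4}^{k+2}c(x_t)\prod_{t=k+3}^n\one\{x_t\in I\}$. As above, \eqref{eq:bracket} identifies $\E[\tau b_2W_2V\mid z]$ whenever $z_1=z_2=z_3=z_0$. Write this as an integral over $(a,u)$. For $4\le t\le k+2$, the value $z_t$ enters only through $c(g(z_t,a,u_t))$. This factor is uniformly Lipschitz in $z_t$, with derivative $b_t\one\{x_t\in I\}$ for almost every $u_t$. Differentiating once in each such $z_t$ identifies
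\[
\E_0\Big[\tau b_2W_2\prod_{t=4}^{k+2}b_t\prod_{t=4}^n\one\{x_t\in I\}\Big].
\]
Now apply \eqref{eq:shrink}, and repeat with $x$ in place of $y$.

ii) Take $V=c(x_4)$, so that $\Phi_j$ depends on four instrument values. By (X),
\begin{multline*}
\E[R_j(y)\{c(x_6)-c(x_5)\}\mid z]\\
=\int\Big[\Phi_j(z_2,z_3,z_4,\zeta,a)-\Phi_j(z_1,z_2,z_3,\zeta,a)\Big]_{\zeta=z_5}^{\zeta=z_6}\,\nu(da\mid z).
\end{multline*}
Let $z^\eta$ be $z_0\iota$ with its sixth entry raised by $\eta$. Set $z=z^\eta+de_j$, divide by $d$, let $d\to0$ and sum over $j$. By (a) and \eqref{eq:bracket}, the limit is
\[
\int\E_{z_0\iota,a}\big[\tau b_2W_2\{c(g(z_0+\eta,a,u_4))-c(g(z_0,a,u_4))\}\big]\,\nu(da\mid z^\eta).
\]
The integrand vanishes at $\eta=0$. By dominated convergence, its derivative in $\eta$ is bounded and jointly continuous in $(\eta,a)$. Dividing by $\eta$ and letting $\eta\to0$ therefore identifies $\E_0[\tau b_2b_4W_2\one\{x_4\in I\}]$. Apply \eqref{eq:shrink} with $n=4$, and repeat with $x$ in place of $y$.
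\end{proof}

\subsection{A family of models}\label{App:family}

We construct the family with $x_0=0$ and an instrument $s$ that ranges over a small interval around zero. Fix smooth functions as follows:
\begin{itemize}
\item a bounded positive density $f_0$ on $\R$, equal to $1+x$ for $|x|<1/4$, with distribution function $F_0$;
\item a compactly supported $H\ge0$, equal to $1-x$ for $|x|<1/4$;
\item a function $\chi$ with values in $[0,1]$ and compact support in $(-1/4,1/4)$, equal to one near zero.
\end{itemize}
Choose $\alpha_0\in(0,1/8]$ with $2\alpha_0|H'|\le f_0/2$. A \emph{type} is a vector $a=(\alpha,\gamma,\delta)$ with $|\alpha-1|<\alpha_0$ and $\gamma\ne0$. Put
\[
\ell(s)=\alpha+\gamma s+\delta s^2 .
\]
Each model will have finitely many types. Given these, choose $s_0\le1/8$ so that $|\ell-1|\le2\alpha_0$ and $\ell'\ne0$ on $[-2s_0,2s_0]$ for all of them. Define
\[
F(x,s)=F_0(x)-(\ell(s)-1)H(x),\qquad f=F_x,\qquad
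\mu(x,s)=\frac{\chi(x)\{1+s+(1+\ell(s))x\}}{4f(x,s)}.
\]
Then $f\ge f_0/2$ everywhere, $f=\ell(s)+x\ge1/2$ for $|x|<1/4$, and $|\mu|<1$.

\emph{Reduced form.} Let the $u_t$ be i.i.d.\ with density $f_0$, and define $g(s,a,u_t)$ by $F(g,s)=F_0(u_t)$. The derivative $g_u$ is positive, continuous and equal to one outside a compact set. The response $b=\ell'H/f$ is bounded. It is nonnegative if $\gamma>0$, and it is nonzero near $x=0$.

\emph{Structural equation.} Let $\psi$ be smooth, with values in $[0,1]$ and compact support in $(-2s_0,2s_0)$, and equal to one on $[-s_0,s_0]$. For $|x|<1/4$ the equation
\[
\ell(S)=1+\frac{F_0(x)-F_0(u_t)}{H(x)}
\]
has at most one solution $S\in(-2s_0,2s_0)$. Put $M(x,u_t,a)=\mu(x,S)\psi(S)$ where the solution exists, and $M=0$ elsewhere. Then $M$ is smooth, $|M|<1$, and $M_x$ is bounded. Let $\varepsilon_t=(u_t,\upsilon_t)$, with $\upsilon_t$ i.i.d.\ uniform on $(-1,1)$ and independent of everything else. Set
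\[
m(x,a,\varepsilon_t)=\operatorname{sign}\{M(x,u_t,a)-\upsilon_t\}.
\]
Its conditional mean is $M$, so Assumptions \ref{A:model}--\ref{A:rel} hold.

\emph{Marginal effect.} For $|s|\le s_0$ we have $M(g(s,a,u_t),u_t,a)=\mu(g(s,a,u_t),s)$. Differentiating in $s$ gives $\tau=\mu_x+\mu_s/b$ near $x=0$. At $(x,s)=(0,0)$,
\[
4\mu_x=1+\frac1\alpha-\frac1{\alpha^2},\qquad 4\mu_s=\frac1\alpha-\frac\gamma{\alpha^2},\qquad b=\frac\gamma\alpha .
\]
The effect of type $a$ at this point is therefore
\begin{equation}\label{eq:tau}
\tau(a)=\frac14\Big(1-\frac1{\alpha^2}+\frac1\gamma\Big)=\frac{Q(a)}{4\alpha^2\gamma},\qquad Q(a)=\gamma(\alpha^2-1)+\alpha^2 .
\end{equation}

\emph{Observed law.} Given the type and the instruments, the pairs $(x_t,y_t)$ are independent with densities $f(x,s_t)\{1+y\mu(x,s_t)\}/2$, $y=\pm1$. Each density is affine in $\ell(s_t)$, with coefficients that do not depend on the type. The law of the data given $\mathbf s=(s_1,\dots,s_T)$ thus depends on the law of the type only through
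\begin{equation}\label{eq:moments}
\E\Big[\prod_{t\in J}\ell(s_t)\,\Big|\,\mathbf s\Big],\qquad J\subseteq\{1,\dots,T\}.
\end{equation}

\subsection{Proof of Proposition \ref{P:lower}}\label{App:lower}

It is enough to take $T$ one below the entry of the table. For smaller $T$, fix the surplus instruments at zero and discard those periods. When (M) is required, we use only types with $\gamma>0$.

\medskip\noindent\textbf{Step 1: the observable moments.} Put $L=\prod_{t=1}^T\ell(s_t)$. For each cell, take the following list of functions of $(a,\mathbf s)$. Monomials are in $(\alpha,\gamma,\delta)$ and include the constant.
\begin{itemize}
\item[1.] (R) and (M), $T=2$: the monomials of degree at most $2$.
\item[2.] (R) only, $T=3$: the monomials of degree at most $3$.
\item[3.] (M) only, $T=3$: the monomials of degree at most $2$, and $L$.
\item[4.] Neither, $T=5$: the monomials of degree at most $3$, $L$, and $D_k=L\cdot(1/\ell)[s_1,\dots,s_{k+1}]$ for $k=0,\dots,4$. The brackets denote divided differences.
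\end{itemize}
Every product in \eqref{eq:moments} is a linear combination of the list, with coefficients that depend only on $\mathbf s$. This is immediate except for $|J|=4$ in case 4, where Newton's interpolation formula gives
\[
\frac L{\ell(s_t)}=\sum_{k=0}^4D_k\prod_{i=1}^k(s_t-s_i).
\]
For each type, the listed functions are continuous in $\mathbf s$ near zero. At $\mathbf s=0$ we have $L=\alpha^T$, and $D_k$ is $\alpha^5$ times the $k$th Taylor coefficient of $1/\ell$:
\begin{gather*}
D_0=\alpha^4,\qquad D_1=-\alpha^3\gamma,\qquad D_2=\alpha^2\gamma^2-\alpha^3\delta,\\
D_3=2\alpha^2\gamma\delta-\alpha\gamma^3,\qquad D_4=\gamma^4-3\alpha\gamma^2\delta+\alpha^2\delta^2 .
\end{gather*}
So at $\mathbf s=0$ each list consists of linearly independent polynomials. Let $\mathcal P$ be their span.

\medskip\noindent\textbf{Step 2: no observable polynomial has the sign of the effect.} Suppose that $P\in\mathcal P$ is nonnegative on $\{\tau(a)>0\}$ and nonpositive on $\{\tau(a)<0\}$. We show that $P=0$.

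By \eqref{eq:tau}, $\tau(a)$ changes sign across the surface $\gamma=\alpha^2/(1-\alpha^2)$, $1-\alpha_0<\alpha<1$. So $P$ vanishes there, and $Q$ divides $P$ in $\R(\alpha,\delta)[\gamma]$. Since $\alpha^2-1$ and $\alpha^2$ are coprime, Gauss's lemma shows that $Q$ divides $P$ in $\R[\alpha,\gamma,\delta]$. In cases 2 and 4, $\tau(a)$ also changes sign across $\gamma=0$, so $\gamma Q$ divides $P$.

If $P\ne0$, its homogeneous part of highest degree is therefore divisible by $\alpha^2\gamma$ in cases 1 and 3, and by $\alpha^2\gamma^2$ in cases 2 and 4. In cases 1 and 2 the degree of $P$ is too small for this. In case 3 the cubic part of $P$ is a multiple of $\alpha^3$, which is also impossible. In case 4 the quintic part is a multiple of $\alpha^5$ and so must vanish. The quartic part must then be a nonzero constant times $\alpha^2\gamma^2$. But the $D_k$ have no monomials in common, and $\alpha^2\gamma^2$ occurs only in $D_2$, together with $\alpha^3\delta$. Hence $P=0$ in every case.

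\medskip\noindent\textbf{Step 3: two mixtures.} Let $v(a,\mathbf s)$ be the vector of nonconstant functions in the list. Let $\mathcal C_\pm$ be the convex hull of $\{v(a,0):\pm\tau(a)>0\}$. Both sets of types are open and nonempty, so linear independence shows that $\mathcal C_+$ and $\mathcal C_-$ have nonempty interiors. If the interiors were disjoint, a separating hyperplane would give a nonzero $P$ as in Step 2. They therefore share a point $v_*$.

Take a simplex in $\mathcal C_\pm$ with $v_*$ in its interior, and write each vertex as a finite convex combination of points $v(a,0)$. This gives a finite set of types $\mathcal A_\pm$, on which $\pm\tau(a)>0$, such that $v_*$ is interior to the convex hull of $v(\mathcal A_\pm,0)$. Let $B_\pm(\mathbf s)$ be the matrix with columns $(1,v(a,\mathbf s)')'$, $a\in\mathcal A_\pm$, and let $\bar v=(1,v_*')'$. Then $B_\pm(0)$ has full row rank, and $B_\pm(0)w_\pm=\bar v$ for some strictly positive vector $w_\pm$. For $\mathbf s$ near zero define
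\[
\nu_\pm(\mathbf s)=w_\pm+B_\pm(\mathbf s)'\{B_\pm(\mathbf s)B_\pm(\mathbf s)'\}^{-1}\{\bar v-B_\pm(\mathbf s)w_\pm\}.
\]
These vectors are continuous in $\mathbf s$, positive near zero, and satisfy $B_\pm(\mathbf s)\nu_\pm(\mathbf s)=\bar v$. They are thus conditional laws of the type with the same moments \eqref{eq:moments}, so they generate the same data. In cases 1 and 2 they do not depend on $\mathbf s$, so (R) holds.

\medskip\noindent\textbf{Step 4: rescaling.} There are finitely many types. We can therefore decrease $s_0$ until Step 3 applies on $[-s_0,s_0]^T$ and the effect of each type keeps its sign for $|x|,|s|\le s_0$. Put $s_t=\lambda(z_t-z_0)$ and replace $x_t$ by $x_0+x_t/\lambda$. For small $\lambda>0$, all of $\Z$ and $I$ correspond to values in $[-s_0,s_0]$. This change preserves the assumptions and the signs of the effects. \qed

\subsection{Proof of Theorem \ref{T:bounds}}\label{App:bounds}

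We use two classical results of Chebyshev \citep[see][]{Achieser}. First, for each $n\ge1$ there is a polynomial $P$ of degree $n$ with $P(0)=1$ and $|P|\le2\varrho^n$ on $[b_-,b_+]$. Second, the best uniform approximation of $1/\gamma$ on $[b_-,b_+]$ by polynomials of degree at most $T$ has error
\[
E_T=\frac{b_+-b_-}{2b_-b_+}\,\varrho^T,
\]
and this error is attained with alternating signs at $T+2$ points.

For the upper bound take $n=T-2$. The polynomial $1-P$ has no constant term, so $\E_T^*[\{1-P(b)\}\tau]$ is identified by Proposition \ref{P:second}. It differs from $\E_T^*[\tau]$ by at most $2C\varrho^{T-2}$ in each model.

For the lower bound, take the divided difference of order $T+1$ at the $T+2$ alternation points. Its coefficients alternate in sign, and it annihilates the polynomials of degree at most $T$. Its normalized positive and negative parts are therefore two laws for $\gamma$ with the same first $T$ moments. Their means of $1/\gamma$ differ by $2E_T$.

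Use these laws, independently of the instrument, for the types $(1,\gamma,0)$ of Appendix \ref{App:family}. By \eqref{eq:moments} the two models generate the same data. All these types have $f(0,0)=1$, so $\E_T^*$ does not reweight them. Also $b=\gamma$, and $\tau=1/(4\gamma)$ by \eqref{eq:tau}. The rescaling in Step 4 leaves $b$ unchanged and multiplies $\tau$ by $\lambda$. Multiply the outcome by $4Cb_-/\lambda$, so that $\tau=Cb_-/\gamma\in(0,C]$. The two values of $\E_T^*[\tau]$ then differ by $2Cb_-E_T=C(1-b_-/b_+)\varrho^T$. \qed

\subsection{Proof of Theorem \ref{T:est}}\label{App:est}

i) Let $N_h$ be the size of the subsample. Then $N_h/(Nh^4)$ converges in probability to a positive constant. The average Gram matrix of the monomials in $(z_i-z_0\iota)/h$ converges to its positive definite value under the uniform law on $[-1,1]^4$. Hence
\[
\max_{i,j}|\omega_{ij}|=O_p\big((Nh^5)^{-1}\big),\qquad
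\sum_{i,j}|\omega_{ij}|=O_p(h^{-1}),\qquad
\sum_{i,j}\omega_{ij}^2=O_p\big((Nh^6)^{-1}\big).
\]
The fit reproduces linear functions, so $\sum_i\omega_{ij}(z_{i4}-z_0)=1$. The Cauchy--Schwarz inequality then gives $\sum_i\omega_{ij}^2\ge1/(N_hh^2)$.

Condition on the instruments. Under (S), $\E[R_j(r)\mid z]$ vanishes at $z_0\iota$, so $\Gamma_I(r)$ is the sum over $j$ of its derivatives along $e_j$. The fit reproduces polynomials of degree $k-1$. By Taylor's theorem, $\sum_iS_i(r)$ has mean $\Gamma_I(r)+O_p(h^{k-1})$. The $R_{ij}(r)$ are bounded, so its variance is $O_p((Nh^6)^{-1})$. Proposition \ref{P:first} now gives the rate.

Let $Z_i=S_i(y)-\theta_IS_i(x)$, and let $\sigma_N^2$ be the conditional variance of $\sum_iZ_i$. By the eigenvalue condition, $\sigma_N^2$ is of exact order $(Nh^6)^{-1}$. Each $|Z_i|$ is at most a constant times $\max_{i,j}|\omega_{ij}|=o_p(\sigma_N)$, so the Lindeberg condition holds. The mean of $\sum_iZ_i$ is $O_p(h^{k-1})$, which is $o_p(\sigma_N)$ when $Nh^{2k+4}\to0$. Thus $\sum_iZ_i/\sigma_N\xrightarrow{d}\mathcal N(0,1)$.

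On the subsample the conditional means of the $R_{ij}(r)$ are $O(h)$. Hence $\sum_iZ_i^2$ has conditional mean $\sigma_N^2\{1+o_p(1)\}$. Its conditional variance is at most a constant times $\sum_{i,j}\omega_{ij}^4=o_p(\sigma_N^4)$. Replacing $\theta_I$ by $\hat\theta_I$ changes it by $o_p(\sigma_N^2)$. Slutsky's theorem completes the proof.

ii) Integrate by parts in each $z_j$. Identity \eqref{eq:bracket} now holds at every $z$, so
\[
\E[\Psi y_2]=\iint\kappa(z)\sum_{j=1}^3\frac{\partial\Phi_j}{\partial\zeta_j}(z,a)\,dz\,\nu(da)=\int\kappa(z)\,\E[\tau b_2W_2\mid z]\,dz .
\]
The same holds for $x_2$ with $1$ in place of $\tau$. The estimator is a ratio of means of bounded i.i.d.\ variables, and the result follows from the central limit theorem and the delta method. \qed

\end{document}
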